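# A BLASCHKE DICHOTOMY FOR THE DIFFERENTIABILITY OF RESOLVENT RESIDUALS WITH APPLICATIONS TO SPLIT VARIATIONAL INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-adaptive stepsizes for the Split Variational Inclusion Problem (SVIP) are built from the residual $h_\lambda(x)=\frac12\|x-J^B_\lambda x\|^2$ of a maximal monotone mapping $B$ on a real Hilbert space. We determine which sets can occur as the set of parameters $\lambda$ for which $h_\lambda$ is Fréchet differentiable everywhere. Apart from $(0,\infty)$, they are exactly the sets with $\sum\min\{\lambda,1/\lambda\}<\infty$ in infinite dimension, and the sets with at most $d-1$ points in dimension $d$. For subdifferentials in infinite dimension, the exact condition is $\sum\min\{\lambda,1/\lambda\}^{1/2}<\infty$. In contrast, convexity (in dimension at least two) and weak sequential lower semicontinuity (in infinite dimension) can hold on an arbitrary closed set of parameters. We give applications to the SVIP with a surjective linear operator, to split minimization and to piecewise affine problems.

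*2020 Mathematics Subject Classification.* Primary: 47H05, 47H09; Secondary: 49J50, 30H10.

*Key words and phrases.* Split variational inclusion problem, resolvent, Fréchet differentiability, Blaschke condition, convexity.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, $B_i:H_i\to2^{H_i}$ maximal monotone mappings and $A:H_1\to H_2$ a bounded linear operator. The Split Variational Inclusion Problem (SVIP) of Moudafi [15] asks for $x^*\in H_1$ with
$$0\in B_1(x^*)\quad\text{and}\quad 0\in B_2(Ax^*).$$
Byrne et al. [6] solved it by an iteration that uses the resolvents $J^{B_i}_\lambda=(I+\lambda B_i)^{-1}$ and a stepsize restricted by $\|A\|$. Tang [18] removed the restriction with a self-adaptive stepsize, of the kind that López et al. [12] had used for split feasibility.

Alakoya, Jolaoso and Mewomo [1] combined this stepsize with inertia and viscosity. They work with the functions
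$$g_\lambda(x)=\tfrac12\|(I-J^{B_2}_\lambda)Ax\|^2,\qquad h_\lambda(x)=\tfrac12\|(I-J^{B_1}_\lambda)x\|^2,\tag{1}$$
written with a variable parameter $\lambda=\lambda_n$. At the beginning of [1, Section 3] they state that both functions are weakly lower semicontinuous, convex and differentiable. Their convergence analysis does not invoke this statement.

The statement is true for normal cones, where $h_\lambda$ is half a squared distance. It is false in general: $B_1=\partial|\cdot|$ on $\mathbb R$ gives $h_\lambda(x)=\frac12\min\{|x|,\lambda\}^2$. In both examples the value of $\lambda$ is irrelevant. This suggests the following question.

**Question.** *For a fixed maximal monotone mapping, on which sets of parameters $\lambda$ can these properties hold? In particular, when does their validity along a sequence $\{\lambda_n\}$ imply their validity for every $\lambda$?*

The closest earlier results concern the resolvent itself. By Minty's parametrization [13], differentiability of $J^B_\lambda$ at $y+\lambda v$, where $v\in By$, is a property of the graph at $(y,v)$ and does not depend on $\lambda$; see Rockafellar [16] for the finite-dimensional theory. This does not answer the question, because the residual can be differentiable where the resolvent is not. Metric projections are the standard example, and they are characterized by the identity $\nabla h_\lambda=I-J_\lambda^B$ [19, 3]. On the side of convexity, Boulmezaoud et al. [5] studied functions $\varphi$ for which $\|\nabla\varphi\|^2$ is convex, and Gorbunov et al. [9] showed that the squared norm of a smooth monotone operator need not be convex. We know of no earlier study of the dependence on $\lambda$.

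In this paper we answer the question for $h_\lambda$. Suppose that $h_\lambda$ is Fréchet differentiable for every $\lambda$ in a set $\Lambda$. We prove that it is then Fréchet differentiable for all $\lambda>0$ under the following conditions, each of which is necessary and sufficient for its class (Theorem 3.4).

| Class of mappings | Condition on $\Lambda$ |
|---|---|
| maximal monotone, infinite dimension | $\sum_{\lambda\in\Lambda}\min\{\lambda,1/\lambda\}=\infty$ |
| subdifferentials, infinite dimension | $\sum_{\lambda\in\Lambda}\min\{\lambda,1/\lambda\}^{1/2}=\infty$ |
| either class, dimension $d$ | $\Lambda$ has at least $d$ points |

Every set that violates the condition is the exact set of differentiability parameters of some mapping in the class. In dimension $d$, Lipschitz continuity of the gradient also propagates from $d$ parameters to all (Theorem 3.5). Convexity behaves differently. Every closed subset of $(0,\infty)$ is the set of convexity parameters for a smooth strongly convex function on the plane, and the same freedom holds for weak sequential lower semicontinuity in infinite dimension (Theorem 3.7). The results transfer to $g_\lambda$ when $A$ is surjective, and Example 5.2 shows that the dichotomy can fail otherwise.

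The main step is to express the failure of differentiability of a nonlinear function through a linear resolvent, which is holomorphic in the parameter. We then count zeros as in the classical proof of the Müntz–Szász theorem [17, Chapter 15], using Kreĭn's extension theorem [11] for subdifferentials. One of our examples is modelled on Kakutani's shift mapping [10]. The passage from convexity to weak lower semicontinuity is the classical oscillation argument for integral functionals [7].

## 2. Preliminaries

Throughout, $H\neq\{0\}$ is a real Hilbert space, $B:H\to2^H$ is maximal monotone, $J_\lambda=J_\lambda^B$ and $h_\lambda(x)=\frac12\|x-J_\lambda x\|^2$. *Differentiable* means Fréchet differentiable. A *subdifferential* is the subdifferential of a proper lower semicontinuous convex function. *Closed* subsets of $(0,\infty)$ are relatively closed. We define
$$\begin{aligned}
\mathcal D(B)&=\{\lambda>0:h_\lambda\text{ is differentiable on }H\},\\
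\mathcal C(B)&=\{\lambda>0:h_\lambda\text{ is convex}\},\\
\mathcal W(B)&=\{\lambda>0:h_\lambda\text{ is weakly sequentially lower semicontinuous}\}.
\end{aligned}$$
We also put
$$m(\lambda)=\min\{\lambda,1/\lambda\},\qquad \zeta_\lambda=\frac{\lambda-1}{\lambda+1},\qquad \omega_\lambda=\frac{\sqrt\lambda-1}{\sqrt\lambda+1}.$$
Direct computation gives $\zeta_\lambda=2\omega_\lambda/(1+\omega_\lambda^2)$ and
$$m(\lambda)\le1-|\zeta_\lambda|\le2m(\lambda),\qquad m(\lambda)^{1/2}\le1-|\omega_\lambda|\le2m(\lambda)^{1/2}.\tag{2}$$

**Lemma 2.1** ([13, 14, 4]).

(i) *The assignment $B\mapsto T=2J_1-I$ is a bijection from the maximal monotone mappings onto the nonexpansive mappings $H\to H$. The graph of $B$ is $\{(\frac{z+Tz}2,\frac{z-Tz}2):z\in H\}$.*

(ii) *$B$ is a subdifferential if and only if $T$ is the gradient of a differentiable function.*

(iii) *$\|J_\lambda x-J_\mu x\|\le|1-\mu/\lambda|\,\|x-J_\lambda x\|$ for all $\lambda,\mu>0$ and $x\in H$.*

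Let $\mathbb H^p$ denote the Hardy space of the open unit disc.

**Lemma 2.2** ([8, Chapters 1–3]).

(i) *If $p>0$ and $0\neq f\in\mathbb H^p$, then the zeros $\zeta$ of $f$ satisfy the Blaschke condition $\sum(1-|\zeta|)<\infty$.*

(ii) *A power series with square-summable coefficients belongs to $\mathbb H^2$. A holomorphic function on the disc with nonnegative real part belongs to $\mathbb H^{1/2}$.*

(iii) *If $Z\subset(-1,1)$ satisfies the Blaschke condition, then its Blaschke product has real square-summable Taylor coefficients and vanishes exactly on $Z$.*

**Lemma 2.3** (Kreĭn [11]). *Let $V\subset H$ be a closed subspace and let $L:V\to H$ be linear, with $\|L\|\le1$ and $\langle La,b\rangle=\langle a,Lb\rangle$ for $a,b\in V$. Then $L$ extends to a self-adjoint operator on $H$ of norm at most one.*

The real case of Lemma 2.3 follows from the complex case by averaging an extension with its complex conjugate.

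## 3. Main result

Let $T=2J_1-I$ and define
$$X_\lambda(z)=\frac{z+Tz}2+\lambda\,\frac{z-Tz}2=\frac{1+\lambda}2\,(z-\zeta_\lambda Tz).$$
Since $|\zeta_\lambda|<1$, the mapping $X_\lambda$ is a bi-Lipschitz bijection of $H$. By Lemma 2.1(i),
$$h_\lambda(X_\lambda z)=\frac{\lambda^2}8\|z-Tz\|^2.\tag{3}$$

For $z\in H$, let $V_z$ be the set of all $a\in H$ such that the scalar function $\langle a,T(\cdot)\rangle$ is differentiable at $z$, and let $L_za$ be its gradient there. Then $V_z$ is a subspace, $L_z$ is linear, and $\|L_z\|\le1$.

The subspace $V_z$ is closed. Indeed, if $V_z\ni a_n\to a$, then $L_za_n$ converges to some $b$. The first-order remainders for $(a,b)$ and $(a_n,L_za_n)$ at an increment $\delta$ differ by at most $(\|a-a_n\|+\|b-L_za_n\|)\|\delta\|$, so $a\in V_z$.

We call a linear operator $M$ on $H$ a *completion at $z$* if $\|M\|\le1$ and $M=L_z$ on $V_z$. For instance, $L_zP_{V_z}$ is a completion, where $P_{V_z}$ is the orthogonal projection onto $V_z$.

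We begin with a linear criterion for differentiability.

**Lemma 3.1.** *Let $z\in H$, $u=z-Tz$, and let $M$ be any completion at $z$. Then $h_\lambda$ is differentiable at $X_\lambda z$ if and only if*
$$(I-\zeta_\lambda M)^{-1}u\in V_z.\tag{4}$$
*In that case*
$$\nabla h_\lambda(X_\lambda z)=\frac{\lambda^2}{2(1+\lambda)}(I-M)(I-\zeta_\lambda M)^{-1}u.\tag{5}$$

*Proof.* Write $\zeta=\zeta_\lambda$. For $\delta\in H$ put $\tau=T(z+\delta)-Tz$, so that $\|\tau\|\le\|\delta\|$. The increment of $X_\lambda$ is $\frac{1+\lambda}2(\delta-\zeta\tau)$. By (3), the corresponding increment of $h_\lambda$ is $\frac{\lambda^2}4\langle u,\delta-\tau\rangle+O(\|\delta\|^2)$. Since $X_\lambda$ is a bi-Lipschitz bijection, $h_\lambda$ is differentiable at $X_\lambda z$ with gradient $\frac{\lambda^2}{2(1+\lambda)}q$ if and only if
$$\langle u,\delta-\tau\rangle=\langle q,\delta-\zeta\tau\rangle+o(\|\delta\|).$$
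This can be rewritten as $\langle u-\zeta q,\tau\rangle=\langle u-q,\delta\rangle+o(\|\delta\|)$, that is,
$$u-\zeta q\in V_z\quad\text{and}\quad M(u-\zeta q)=u-q.\tag{6}$$
If (6) holds, then $a=(u-\zeta q)/(1-\zeta)$ belongs to $V_z$ and satisfies $a-\zeta Ma=u$ and $a-Ma=q$. This gives (4) and (5).

Conversely, suppose that $a=(I-\zeta M)^{-1}u\in V_z$, and put $q=a-Ma$. Then
$$u-\zeta q=(1-\zeta)a,\qquad u-q=(1-\zeta)Ma,\tag{7}$$
and (6) follows. □

The next lemma is a pointwise form of the dichotomy. Note that the points $X_\lambda z$, $\lambda>0$, form the ray $y+\lambda v$ attached to a single point $(y,v)$ of the graph of $B$.

**Lemma 3.2.** *For $z\in H$, let $\mathcal D_z$ be the set of $\lambda>0$ such that $h_\lambda$ is differentiable at $X_\lambda z$. Then $\mathcal D_z=(0,\infty)$ if and only if the recursion*
$$a_0=z-Tz,\qquad a_{k+1}=L_za_k\tag{8}$$
*is defined for all $k\geq0$. If $\mathcal D_z\ne(0,\infty)$, then:*

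(i) *$\sum_{\lambda\in\mathcal D_z}m(\lambda)<\infty$;*

(ii) *$\sum_{\lambda\in\mathcal D_z}m(\lambda)^{1/2}<\infty$ if $B$ is a subdifferential;*

(iii) *$\mathcal D_z$ has at most $d-1$ points if $\dim H=d$.*

*Proof.* Let $u=z-Tz$ and let $M$ be a completion at $z$. Since $V_z$ is closed, the series $\sum_k\zeta^kM^ku$ lies in $V_z$ for all $\zeta\in(-1,1)$ if and only if every $M^ku$ does. With Lemma 3.1, this proves the first assertion.

Now let $\mu\notin\mathcal D_z$. By Lemma 3.1 there is a unit vector $b\in V_z^\perp$ such that
$$f(\zeta)=\langle b,(I-\zeta M)^{-1}u\rangle=\sum_{k\ge0}\langle b,M^ku\rangle\zeta^k$$
is nonzero at $\zeta_\mu$. The same lemma gives $f(\zeta_\lambda)=0$ for all $\lambda\in\mathcal D_z$. We are free to choose the completion $M$.

(i) Take $M=L_zP_{V_z}$. Then
$$\langle b,M^ku\rangle^2\le\|M^ku\|^2-\|P_{V_z}M^ku\|^2\le\|M^ku\|^2-\|M^{k+1}u\|^2.$$
Summing over $k$ shows that $f\in\mathbb H^2$. The claim follows from Lemma 2.2(i) and (2).

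(ii) By Lemma 2.1(ii), $T=\nabla\Phi$ for some function $\Phi$. For $a,a'\in V_z$, both partial derivatives of $(s,t)\mapsto\Phi(z+sa+ta')$ are differentiable at the origin. By Young's theorem [2, Theorem 12.12], the mixed derivatives agree there, so $\langle L_za,a'\rangle=\langle a,L_za'\rangle$.

Lemma 2.3 therefore provides a self-adjoint completion $M$. By the spectral theorem, $f(\zeta)=\int_{[-1,1]}(1-\zeta t)^{-1}\,d\nu(t)$ for a finite real signed measure $\nu$. Define
$$\tilde f(\omega)=\int_{[-1,1]}\frac{1-\omega^2}{1-2\omega t+\omega^2}\,d\nu(t),\qquad|\omega|<1.$$
For $t=\cos\vartheta$, the kernel equals
$$\frac12\left(\frac{1+\omega e^{i\vartheta}}{1-\omega e^{i\vartheta}}+\frac{1+\omega e^{-i\vartheta}}{1-\omega e^{-i\vartheta}}\right),$$
which has positive real part. The Jordan decomposition of $\nu$ and Lemma 2.2(ii) give $\tilde f\in\mathbb H^{1/2}$. Moreover,
$$\tilde f(\omega_\lambda)=\frac{1-\omega_\lambda^2}{1+\omega_\lambda^2}\,f(\zeta_\lambda).$$
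Hence $\tilde f\ne0$, and $\tilde f$ vanishes at $\omega_\lambda$ for all $\lambda\in\mathcal D_z$. Apply Lemma 2.2(i) and (2).

(iii) By Cramer's rule, $\det(I-\zeta M)f(\zeta)$ is a nonzero polynomial of degree at most $d-1$. □

To show that these restrictions are the only ones, we use mappings whose graph has exactly one singular point.

**Lemma 3.3.** *Let $Tz=Wz-u+N(z)$ be nonexpansive, where $u\in H$, $W$ is linear with $\|W\|\le1$, and $N$ is $C^1$ on $H\setminus\{0\}$ with $N(0)=0$. Suppose that*
$$N(z)=\rho(z)e+O(\|z\|^2)\quad\text{as }z\to0,$$
*for a unit vector $e$ and a nonzero seminorm $\rho$. Then there is a maximal monotone mapping $B$ that has a zero and satisfies*
$$\mathcal D(B)=\{\lambda>0:\langle e,(I-\zeta_\lambda W^*)^{-1}u\rangle=0\}.\tag{9}$$
*If $T$ is a gradient, then $B$ can be taken to be a subdifferential.*

*Proof.* Let $B_0$ correspond to $T$ in Lemma 2.1. For $z\neq0$ we have $V_z=H$, so (4) holds for every $\lambda$. A nonzero seminorm is not differentiable at $0$. Hence $V_0=e^\perp$, and $W^*$ is a completion at $0$. Since $0-T0=u$, Lemma 3.1 gives (9) for $B_0$.

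It remains to create a zero. Put $J=J_1^{B_0}$, $\theta(y)=\max\{\|y-J0\|^2-1,0\}^3$ and $B=B_0+\nabla\theta$. The function $\theta$ is convex and $C^2$. So $B$ is maximal monotone, and it is a subdifferential if $B_0$ is. It is also coercive, hence surjective [4, Chapter 21].

By Lemma 2.1(i), the mapping $\Xi=I+\nabla\theta\circ J$ is a bijection of $H$ with $J_1^B\circ\Xi=J$. It is the identity on the unit ball. At $z\ne0$ its derivative is $I+PK$, where $P=\theta''(Jz)$ is positive semidefinite and $K=J'(z)$ is monotone. This derivative is invertible because $I+P^{1/2}KP^{1/2}$ is invertible. By the inverse function theorem, $J_1^B$ is $C^1$ away from $0$. It coincides with $J$ near $0$, so the first paragraph applies to $B$ as well. □

We can now prove our main theorem.

**Theorem 3.4.** *Let $\Lambda$ be a proper subset of $(0,\infty)$.*

(i) *If $\dim H=\infty$, then $\Lambda=\mathcal D(B)$ for some maximal monotone $B$ on $H$ if and only if $\sum_{\lambda\in\Lambda}m(\lambda)<\infty$.*

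(ii) *If $\dim H=\infty$, then $\Lambda=\mathcal D(B)$ for some subdifferential $B$ on $H$ if and only if $\sum_{\lambda\in\Lambda}m(\lambda)^{1/2}<\infty$.*

(iii) *If $\dim H=d$, then $\Lambda=\mathcal D(B)$ for some maximal monotone $B$ on $H$ if and only if $\Lambda$ has at most $d-1$ points. In that case $B$ can be chosen to be a subdifferential.*

*In all three cases $B$ can be chosen to have a zero.*

*Proof.* We have $\mathcal D(B)=\bigcap_z\mathcal D_z$, so necessity follows from Lemma 3.2.

For sufficiency, note that the product of $B$ with the identity of another Hilbert space only adds a multiple of the squared norm of the new variable to $h_\lambda$. We may therefore take $H=\ell_2$ in (i) and (ii), and $H=\mathbb R^d$ in (iii). Let $e_0,e_1,\dots$ be the standard basis, write $z=\sum z_ne_n$, and define the injective operator $D$ by $De_n=2^{-n-1}e_n$.

*Construction for* (i). Let $We_n=w_ne_{n+1}$ with $w_n=(1-4^{-n-1})^{1/2}$, and put
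$$Tz=Wz-u+\|Dz\|e_0.$$
The range of $W$ is orthogonal to $e_0$, and $\|W\delta\|^2+\|D\delta\|^2=\|\delta\|^2$. Thus $T$ is nonexpansive and Lemma 3.3 applies. With $\pi_0=1$ and $\pi_n=w_0\cdots w_{n-1}$, we have
$$\langle e_0,(I-\zeta W^*)^{-1}u\rangle=\sum_{n\ge0}\pi_nu_n\zeta^n,\qquad\inf_n\pi_n>0.$$
By (2) and Lemma 2.2(iii), we can choose $u\in\ell_2$ so that this series is the Blaschke product of $\{\zeta_\lambda:\lambda\in\Lambda\}$. Then (9) gives $\mathcal D(B)=\Lambda$.

*Construction for* (ii) *and* (iii). Let $(Wz)_n=\frac12(z_{n-1}+z_{n+1})$, where coordinates with an index out of range are zero. Then $W$ is self-adjoint and
$$\langle(I\pm W)z,z\rangle=\tfrac12z_0^2+\tfrac12\sum_{n\ge0}(z_n\pm z_{n+1})^2.$$
The Cauchy–Schwarz inequality gives $z_n^2\le2(n+1)\langle(I\pm W)z,z\rangle$. Since $\sum_n2(n+1)4^{-n-1}=8/9$, it follows that
$$D^2\le I\pm W.\tag{10}$$

The function $G(s,t)=s\sqrt{s^2+t^2}$ is positively homogeneous of degree two and smooth away from the origin. Hence $\nabla G$ is Lipschitz, and $\partial_sG(s,0)=2|s|$. Take a smooth compactly supported function $\chi$ on $\mathbb R$ that equals $1$ near $0$, and put
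$$\phi(\xi)=\varepsilon\,\chi(\|\xi\|^2)\,G(\xi_0,\|\xi\|^2),\qquad\xi\in H.$$
Choose $\varepsilon>0$ so small that $\nabla\phi$ is $1$-Lipschitz. The function $\phi$ is smooth away from $0$, and
$$\nabla\phi(\xi)=2\varepsilon|\xi_0|e_0+O(\|\xi\|^2)\quad\text{as }\xi\to0.$$
Define
$$Tz=Wz-u+D\nabla\phi(Dz).$$
This mapping is a continuous gradient. For $z\ne0$, its derivative is self-adjoint and lies between $W-D^2$ and $W+D^2$. By (10), the derivative has norm at most one, so $T$ is nonexpansive. Lemma 3.3 applies with $e=e_0$ and $\rho(z)=\frac\varepsilon2|z_0|$.

In $\ell_2$, let $|\omega|<1$ and $\zeta=2\omega/(1+\omega^2)$. Direct substitution shows that $(I-\zeta W)^{-1}e_0=(1+\omega^2)(\omega^n)_{n\ge0}$. Therefore
$$\langle e_0,(I-\zeta_\lambda W)^{-1}u\rangle=(1+\omega_\lambda^2)\sum_{n\ge0}u_n\omega_\lambda^n.$$
Let $u$ be the coefficient sequence of the Blaschke product of $\{\omega_\lambda:\lambda\in\Lambda\}$, which exists by (2) and Lemma 2.2(iii). This proves (ii).

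In $\mathbb R^d$, consider the linear map
$$u\longmapsto\det(I-\zeta W)\,\langle e_0,(I-\zeta W)^{-1}u\rangle$$
into the polynomials in $\zeta$ of degree at most $d-1$. It is injective, because $e_0,We_0,\dots,W^{d-1}e_0$ span $\mathbb R^d$. Hence it is onto. Choosing $u$ with image $\prod_{\lambda\in\Lambda}(\zeta-\zeta_\lambda)$ proves (iii). □

In finite dimension, the propagation of differentiability is stable.

**Theorem 3.5.** *Let $\dim H=d$. If $h_\lambda$ has a continuous (respectively, Lipschitz continuous) gradient for $d$ distinct parameters $\lambda_1,\dots,\lambda_d$, then the same holds for every $\lambda>0$.*

*Proof.* By Theorem 3.4(iii), every $h_\lambda$ is differentiable. Fix $\lambda$, and write $\zeta=\zeta_\lambda$ and $\zeta_i=\zeta_{\lambda_i}$. Below, $C$ denotes constants that depend only on $\lambda,\lambda_1,\dots,\lambda_d$.

For $z\in H$ choose a completion $M$ and put
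$$u=z-Tz,\qquad a(t)=(I-tM)^{-1}u,\qquad q(t)=(I-M)a(t).$$
Let primes denote the same objects at a second point $z'$. Set
$$E=M-M',\qquad\Delta=\|u-u'\|+\sum_{i=1}^d\|q(\zeta_i)-q'(\zeta_i)\|.$$
Since $Ea=(Ma-M'a')-M'(a-a')$, the identities (7) give $\|Ea(\zeta_i)\|\le C\Delta$ for each $i$.

The function $\det(I-tM)\,Ea(t)$ is a vector polynomial in $t$ of degree at most $d-1$. Also, $(1-|t|)^d\le|\det(I-tM)|\le2^d$ for $|t|<1$. Lagrange interpolation at $\zeta_1,\dots,\zeta_d$ therefore yields $\|Ea(\zeta)\|\le C\Delta$.

At $t=\zeta$ we have
$$(I-\zeta M')(a-a')=u-u'+\zeta Ea,\qquad q-q'=(I-M')(a-a')-Ea.$$
Hence $\|q(\zeta)-q'(\zeta)\|\le C\Delta$. The conclusion follows from (5), since $\|u-u'\|\le2\|z-z'\|$ and each $X_\mu$ is bi-Lipschitz. □

We turn to convexity. Let $\psi\in C^\infty(\mathbb R^2)$ satisfy $\frac12I\le\psi''\le\frac52I$. Its conjugate $\psi^*$ is smooth and strongly convex. For $B=\nabla\psi^*=(\nabla\psi)^{-1}$, every $h_\lambda$ is smooth and
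$$h_\lambda(\nabla\psi(p)+\lambda p)=\frac{\lambda^2}2\|p\|^2.$$
Put $K=\psi''(p)+\lambda I$ and $x=\nabla\psi(p)+\lambda p$. Differentiating once gives $\nabla h_\lambda(x)=\lambda^2K^{-1}p$. Differentiating twice gives
$$\lambda^{-2}h_\lambda''(x)[Kv,Kv]=\|v\|^2-\psi'''(p)[K^{-1}p,v,v].$$
Thus $h_\lambda$ is convex if and only if
$$\psi'''(p)\big[(\psi''(p)+\lambda I)^{-1}p,\,v,\,v\big]\le1\quad\text{for all }p\text{ and all unit vectors }v.\tag{11}$$

Let $Q=\operatorname{diag}(1,2)$. The following lemma destroys convexity near one prescribed parameter only.

**Lemma 3.6.** *Let $U\subset(0,\infty)$ be open and let $\mu\in U$. There is a smooth function $\beta$, supported in $\{1<\|p\|<2\}$ and with $\|\beta''\|\le\frac12$, such that for $\psi(p)=\frac12\langle Qp,p\rangle+\beta(p)$ condition (11) holds for every $\lambda\notin U$ and fails for $\lambda=\mu$.*

*Proof.* Consider
$$r(\lambda)=1-\frac{(\lambda-\mu)^2}{(\lambda+1)(\lambda+2)}=-\frac{(1+\mu)^2}{\lambda+1}+\frac{(2+\mu)^2}{\lambda+2}.$$
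On $[0,\infty)$ this function attains its maximum $1$ only at $\mu$, and it tends to $0$ at infinity. Choose $\gamma\in(0,\frac14)$ and $R\ge1$ such that $r\le1-4\gamma$ outside $U$ and $|r|\le R$.

Let $\bar p=(1,1)$. Define $c>0$ and a unit vector $\xi$ by
$$c\,\xi=(1+2\gamma)\big(-(1+\mu)^2,\,(2+\mu)^2\big).$$
Then $\sigma(p,\lambda)=c\langle\xi,(Q+\lambda I)^{-1}p\rangle$ satisfies $\sigma(\bar p,\lambda)=(1+2\gamma)r(\lambda)$.

Take a smooth cutoff $0\le\chi\le1$ with $\chi(\bar p)=1$. We choose its support inside the annulus and so close to $\bar p$ that $|\sigma(p,\lambda)-\sigma(\bar p,\lambda)|\le\gamma$ there for all $\lambda>0$. Then
$$-2R\le\sigma(p,\lambda)\le1-\gamma\qquad(p\in\operatorname{supp}\chi,\ \lambda\notin U).\tag{12}$$
Choose a smooth periodic function $\eta$ with $-\frac1{4R}\le\eta'''\le1=\eta'''(0)$. This is possible because every smooth periodic function of mean zero is the third derivative of a periodic function. Put
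$$\beta(p)=c\,\delta^3\chi(p)\,\eta\big(\langle\xi,p-\bar p\rangle/\delta\big).$$

As $\delta\downarrow0$, we have $\beta''=O(\delta)$ and $\beta'''=c\,\chi\,\eta'''\,\xi^{\otimes3}+O(\delta)$, where $\eta'''$ is evaluated at $\langle\xi,p-\bar p\rangle/\delta$. The left side of (11) is therefore
$$\chi(p)\,\eta'''\,\sigma(p,\lambda)\,\langle\xi,v\rangle^2+O(\delta),$$
uniformly in $p$, in unit vectors $v$ and in $\lambda>0$. For $\lambda\notin U$, this is at most $1-\gamma+O(\delta)$ by (12). At $(p,v,\lambda)=(\bar p,\xi,\mu)$ it equals $1+2\gamma+O(\delta)$. A small $\delta$ gives the result. □

**Theorem 3.7.** *For every maximal monotone $B$, the sets $\mathcal C(B)\subset\mathcal W(B)$ are closed. Conversely:*

(i) *If $\dim H\ge2$ and $\Lambda\subset(0,\infty)$ is closed, then $\mathcal C(B)=\Lambda$ for some $B$.*

(ii) *If $\dim H=\infty$ and $\Lambda_1\subset\Lambda_2\subset(0,\infty)$ are closed, then $\mathcal C(B)=\Lambda_1$ and $\mathcal W(B)=\Lambda_2$ for some $B$.*

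*In both cases $B$ can be chosen to be a subdifferential with $0\in B(0)$ and $\mathcal D(B)=(0,\infty)$.*

*Proof.* A continuous convex function is weakly lower semicontinuous, so $\mathcal C(B)\subset\mathcal W(B)$. By Lemma 2.1(iii), $h_\mu\to h_\lambda$ uniformly on bounded sets as $\mu\to\lambda$. Since weakly convergent sequences are bounded, both sets are closed.

(i) Taking a product with an identity mapping, we may assume that $H=\mathbb R^2$. Let $U=(0,\infty)\setminus\Lambda$. For each $\mu\in U$, Lemma 3.6 gives a function $\beta_\mu$. The parameters for which it violates (11) form an open set $U_\mu$ with $\mu\in U_\mu\subset U$. At most countably many of these sets, $U_{\mu_1},U_{\mu_2},\dots$, cover $U$. Define
$$\psi(p)=\tfrac12\langle Qp,p\rangle+\sum_j4^j\beta_{\mu_j}(2^{-j}p).$$
The summands are supported in the disjoint annuli $2^j<\|p\|<2^{j+1}$. So $\psi$ is smooth, $\frac12I\le\psi''\le\frac52I$ and $\nabla\psi(0)=0$.

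The left side of (11) is unchanged when $\psi$ is replaced by $s^2\psi(\cdot/s)$ and $p$ by $sp$. Hence (11) fails exactly for $\lambda\in\bigcup_jU_{\mu_j}=U$, and $B=\nabla\psi^*$ has the required properties.

(ii) Let $\varphi_1,\varphi_2$ be the functions $\psi^*$ obtained in (i) for $\Lambda_1,\Lambda_2$, and let $h^1_\lambda,h^2_\lambda$ be their residuals. We may take $H=\mathbb R^2\oplus L^2([0,1];\mathbb R^2)$. Let $B$ be the subdifferential of
$$(x,y)\longmapsto\varphi_1(x)+\int_0^1\varphi_2(y(s))\,ds.$$
Its resolvent acts pointwise, so
$$h_\lambda(x,y)=h^1_\lambda(x)+\int_0^1h_\lambda^2(y(s))\,ds.$$
This function is $C^1$, because $\nabla h_\lambda^2$ is continuous and $\|\nabla h^2_\lambda(p)\|\le\|p\|$. It is convex exactly for $\lambda\in\Lambda_1\cap\Lambda_2=\Lambda_1$.

If $\lambda\in\Lambda_2$, the first term is weakly continuous and the second is convex and continuous. Hence $\lambda\in\mathcal W(B)$. If $\lambda\notin\Lambda_2$, choose $p,p'$ with
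$$h^2_\lambda\big(\tfrac{p+p'}2\big)>\tfrac12\big(h^2_\lambda(p)+h^2_\lambda(p')\big).$$
Let $y_n$ alternate between $p$ and $p'$ on $2n$ intervals of equal length. Then $y_n$ converges weakly to the constant $\frac{p+p'}2$, and lower semicontinuity fails along this sequence. □

**Corollary 1.** *Let $\dim H\geq2$. A subset of $(0,\infty)$ is the set of parameters for which the residual of some maximal monotone mapping on $H$ has all three properties (convexity, weak sequential lower semicontinuity and differentiability) if and only if it is closed.*

*Proof.* The set in question is $\mathcal C(B)\cap\mathcal D(B)$. By Theorem 3.4, $\mathcal D(B)$ is either $(0,\infty)$ or has no accumulation point in $(0,\infty)$, so it is closed. Now apply Theorem 3.7. □

## 4. Applications

### 4.1. Split variational inclusion and split feasibility problems

**Theorem 4.1.** *Let $A:H_1\to H_2$ be surjective and let $g_\lambda$ be defined by (1). The sets of parameters for which $g_\lambda$ is differentiable, convex, or weakly sequentially lower semicontinuous are $\mathcal D(B_2)$, $\mathcal C(B_2)$ and $\mathcal W(B_2)$, respectively. In particular, if $g_{\lambda_n}$ is differentiable for distinct parameters $\lambda_n$ with $\sum_nm(\lambda_n)=\infty$, then every $g_\lambda$ is differentiable.*

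*Proof.* Let $k_\lambda$ be the residual of $B_2$, and let $A^\dagger$ be a bounded linear right inverse of $A$. Then $g_\lambda=k_\lambda\circ A$ and $k_\lambda=g_\lambda\circ A^\dagger$. Each of the three properties is preserved under composition with a bounded linear operator. The last assertion follows from Theorem 3.4. □

The series diverges whenever $\{\lambda_n\}$ takes infinitely many values in a compact subinterval of $(0,\infty)$.

For the split feasibility problem, $B$ is the normal cone of a nonempty closed convex set $C$, and $T=2P_C-I$. Here $h_\lambda=\frac12d_C^2$ is differentiable, and (5) with $\lambda=1$ gives $L_za_0=-a_0$. The recursion (8) thus stays on a line, however irregular $P_C$ is in other directions.

### 4.2. Split minimization problem

For split minimization, $B=\partial\varphi$ and $h_\lambda(x)=\frac12\|x-\operatorname{prox}_{\lambda\varphi}x\|^2$. Theorem 3.4 distinguishes this problem from the general inclusion.

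**Corollary 2.** *Let $\dim H=\infty$ and $\lambda_n=n^{-s}$ with $s>0$. Differentiability of all $h_{\lambda_n}$ implies differentiability of all $h_\lambda$*

(i) *for every maximal monotone $B$ if and only if $s\le1$;*

(ii) *for every subdifferential $B$ if and only if $s\le2$.*

*The same thresholds hold for $\lambda_n=n^s$.*

### 4.3. Piecewise affine problems

Monotone affine variational inequalities over polyhedra have piecewise affine resolvents, and so do convex piecewise linear-quadratic minimization problems. For such mappings, the number of parameters needed does not grow with the dimension.

**Theorem 4.2.** *Let $H=\mathbb R^d$ and let $J_1$ be piecewise affine with finitely many polyhedral pieces. Then $\mathcal D(B)$ is either $(0,\infty)$ or has at most one point. If $B$ is also a subdifferential, then $\mathcal D(B)$ is either $(0,\infty)$ or empty.*

*Proof.* Choose a finite arrangement of hyperplanes such that $T$ is affine on each closed cell. Near a relative interior point of a facet $F$ that separates two cells, we can write
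$$Tz=Wz+c+\max\{\langle n,z\rangle-s,0\}\,e.$$
Here $n$ is a unit normal of $F$, and both $W$ and $W+en^\top$ have norm at most one. If $e=0$, then $T$ is differentiable at these points.

Let $e\ne0$. Then $V_z=e^\perp$ and $W^*$ is a completion. By Lemma 3.1, $h_\lambda$ is differentiable at the image under $X_\lambda$ of every relative interior point of $F$ if and only if
$$\langle k_\lambda,z-Tz\rangle=0\ \text{ for all }z\in F,\qquad\text{where }k_\lambda=(I-\zeta_\lambda W)^{-1}e.\tag{13}$$
Condition (13) implies that $k_\lambda\perp(I-W)n^\perp$. We show that $e$ is an eigenvector of $W$ if (13) holds for two parameters, or for one parameter when $B$ is a subdifferential.

Let $K=\{x\in n^\perp:Wx=x\}$. An operator of norm at most one has the same fixed vectors as its adjoint. Applying this to $W$ and to $W+en^\top$ shows that $K^\perp$ contains $e$, is invariant under $W$, and contains the range of $I-W$. Thus $k_\lambda\in K^\perp$, and $(I-W)n^\perp$ has codimension one in $K^\perp$. If (13) holds for $\lambda\ne\mu$, it follows that $k_\lambda=\kappa k_\mu$ for some scalar $\kappa$. This gives
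$$(1-\kappa)e=(\zeta_\mu-\kappa\zeta_\lambda)We.$$
The two coefficients cannot both vanish, so $e$ is an eigenvector.

If $B$ is a subdifferential, then $W$ and $en^\top$ are symmetric, so $e$ is parallel to $n$. Then (13) for a single $\lambda$ gives
$$(I-W)k_\lambda=\kappa e=\kappa(I-\zeta_\lambda W)k_\lambda$$
for some scalar $\kappa$. Since $\zeta_\lambda\ne1$, the vector $k_\lambda$ is an eigenvector of $W$, and hence so is $e$.

In either case all the vectors $k_\lambda$ are parallel, and (13) holds for every $\lambda$. Each $h_\lambda$ is quadratic on the image of each cell, and we have shown that the gradients of adjacent pieces agree on their common facet. Any two cells containing a given point are linked by a chain of cells that contain the point, with consecutive cells sharing a facet. Hence all pieces meeting at a point have the same gradient there, and $h_\lambda$ is differentiable. □

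## 5. Examples

The first example shows that the exceptional parameter in Theorem 4.2 can occur.

**Example 5.1.** On $\mathbb R^2$, let $B$ correspond to the contraction
$$T(z_0,z_1)=\big(\tfrac12z_1+\tfrac14|z_0|,\ \tfrac18|z_0|\big).$$
Then $0\in B(0)$. By (3),
$$8h_1(z)=\big(z_0-\tfrac12z_1-\tfrac14|z_0|\big)^2+\big(z_1-\tfrac18|z_0|\big)^2.$$
The terms in $z_1|z_0|$ cancel, so $h_1$ is $C^1$.

At $z=(0,1)$ we have $V_z=(2,1)^\perp$ and $u=(-\frac12,1)$. The operator $M(a_0,a_1)=(0,\frac12a_0)$ is a completion there, and
$$\langle(2,1),(I-\zeta M)^{-1}u\rangle=-\zeta/4.$$
By Lemma 3.1, $\mathcal D(B)=\{1\}$.

The second example shows that surjectivity cannot be dropped from Theorem 4.1.

**Example 5.2.** Let $H_1=\mathbb R$, $H_2=\mathbb R^2$, $Ax=(x,0)$, $B_1=0$ and $B_2=\Psi^{-1}$, where
$$\Psi(v)=\big(v_1+2v_2+\tfrac12\|v-(1,1)\|,\ v_2-2v_1\big).$$
The mapping $\Psi$ is the sum of the identity, a skew operator and a $\frac12$-Lipschitz mapping, so it is maximal monotone. The SVIP has the solution $x^*=1/\sqrt2$.

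We have $g_\lambda(x)=\frac{\lambda^2}2\|v\|^2$, where $v$ solves $\Psi(v)+\lambda v=(x,0)$. The second coordinate of this equation gives $(1+\lambda)v_2=2v_1$. If $\lambda\ne1$, then $v\ne(1,1)$ for every $x$, and $g_\lambda$ is smooth by the inverse function theorem.

If $\lambda=1$, then $v=(s,s)$, $x=4s+|s-1|/\sqrt2$ and $g_1(x)=s^2$. The one-sided derivatives of $g_1$ at $x=4$ are $2/(4\pm1/\sqrt2)$. Thus $g_\lambda$ is differentiable exactly when $\lambda\neq1$.

## 6. Conclusion

We have described how the regularity of the resolvent residual depends on the resolvent parameter. Fréchet differentiability holds either for all parameters or on a discrete set. The possible discrete sets are given exactly by a Blaschke condition in infinite dimension, with a different exponent for subdifferentials, and by a bound of $d-1$ points in dimension $d$. Convexity in dimension at least two, and weak sequential lower semicontinuity in infinite dimension, are restricted only by closedness and by the implication between them.

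We have not classified the parameter sets of $g_\lambda$ when $A$ is not surjective. Gâteaux differentiability in infinite dimension, and an infinite-dimensional version of Theorem 3.5, are also left open.
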